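\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\RR}{\mathbb R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{An exact classification of the copula pairs that separate occurrence from magnitude in semicontinuous outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A covariate can alter the positive values of a semicontinuous outcome by changing their magnitude or by changing which units are positive. A necessary and sufficient condition for separating these effects is obtained in a copula model with no parametric component, no regression function of prescribed form and no excluded instrument. The exclusion restriction is replaced by the simplifying assumption of vine regression. Among nondegenerate analytic copulas, separation fails on exactly one explicit class, in which the occurrence and magnitude copulas are location--scale families with a common scale. All pairs of Gaussian, Clayton and Frank copulas belong to this class, and no pair containing a Gumbel copula does. Outside the class, an arbitrarily small range of covariates identifies what a valid instrument would identify. When the magnitude copula is known to be Gumbel, the latent quantiles themselves are identified, even if the occurrence probability stays far from one. A minimum distance estimator is shown to be consistent and, under a slightly stronger condition, to lose nothing in rate relative to its pilot estimator.
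\end{abstract}

\section{Introduction}

Quantile regression \citep{Koenker} describes how covariates act on each part of a response distribution. For medical costs, insurance claims and other semicontinuous outcomes, that distribution has an atom at zero. The usual treatment has two parts, one for the occurrence of a positive value and one for its magnitude \citep{Ling}.

Copulas allow both parts to be specified without reference to the scales of the variables. \citet{Kraus} built conditional quantiles from D-vines, and \citet{Mesfioui} derived binary regression models from copulas. \citet{Lyu} joined the two constructions, using one copula for occurrence and another for magnitude, and proved that the resulting quantile estimator is consistent. In their application, the burden of uncompensated care falls at high levels of social deprivation. They offer two explanations: people may forgo care, or their burden may be offset by public assistance. They add that their data cannot tell these apart.

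The difficulty is that the positive observations form a selected sample, whose composition changes with the covariates. It underlies a long debate between two-part models and the selection model of \citet{Heckman}; see \citet{Hay} and \citet{Duan}. The standard remedy is an instrument that affects occurrence and is excluded from the magnitude equation \citep{Das,Arellano,Chernozhukov}. Without one, \citet{Honore} obtained bounds in a linear model, and \citet{DM} used the extreme tail of the outcome. \citet{Escanciano}, \citet{PanZhang}, \citet{Pan} and \citet{Kim} obtained point identification by contrasting a linear outcome index with a nonlinear occurrence probability. For a continuous endogenous regressor, \citet{DHS} replaced exclusion by a local irrelevance condition.

None of these results covers copula regression, which has no linear index and no excluded variable. This paper shows that it contains a different source of identification. Exclusion of a covariate $W$ says that the conditional copula of the magnitude and $W$, given the other covariates, is the independence copula. We assume only that this copula does not vary with the other covariates. The copula itself is unknown, and the effect of the other covariates is unrestricted.

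Our main result, Theorem~\ref{thm:main}, determines exactly which pairs of occurrence and magnitude copulas permit the two effects to be separated. The pairs that fail form one explicit class. It contains the normal selection model and the three pairs simulated by \citet{Lyu}, so the most familiar specifications are the degenerate ones. For every other pair we obtain the sharp identified set for the latent distribution, and show that the two-part model can be refuted by the data (Theorem~\ref{thm:latent}). We also prove a Lipschitz bound for the inverse problem in the supremum norm (Theorem~\ref{thm:rate}).

Several ingredients come from earlier work. Identification through the orbits of monotone maps is due to \citet{Torgovitsky} and \citet{DF}, and our assumption is close in spirit to the time invariance used by \citet{Athey}. The bounds in Theorem~\ref{thm:latent}(a) have the form of those that \citet{Arellano} derive with an instrument. The curvature computation in Lemma~\ref{lem:class} is a version of a classical fact: a planar three-web with two independent infinitesimal symmetries is flat \citep{Cartan,Blaschke}.

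Section~\ref{sec:method} gives the model, the identification results and the estimator. Section~\ref{sec:families} classifies the standard copula families, and Section~\ref{sec:health} returns to the healthcare question. Section~\ref{sec:end} concludes. Proofs are collected in the Appendix.

\section{The proposed method}\label{sec:method}

This section adds a third copula to the two-part model, which allows the unobserved determinants of occurrence and magnitude to be dependent. We first ask what the data determine in the enlarged model and then turn to estimation.

\subsection{Semicontinuous distributions and latent quantiles}

Let the covariates be $X\in\RR^{d-1}$ and $W\in\RR$, where the conditional distribution function of $W$ given $X$ is continuous. We replace $W$ by its rank $R=F_{W|X}(W\mid X)$, which is uniform and independent of $X$. Each unit has a latent magnitude $Y^*>0$, with continuous conditional distribution function $F^*(\cdot\mid x,r)$ and rank $E=F^*(Y^*\mid X,R)$. The observed outcome is
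\[
Y=ZY^*,\qquad Z=\mathbf 1\{V\le p(X,R)\}.
\]
The pair $(E,V)$ has uniform margins and copula $K$, and is independent of $(X,R)$. The conditional distribution function of $Y$ is therefore
\begin{equation}\label{eq:obs}
F(y\mid x,r)=1-p(x,r)+K\{F^*(y\mid x,r),\,p(x,r)\},\qquad y\ge0 .
\end{equation}
When $K$ is the independence copula $\Pi$, this is the usual two-part mixture. Our primary target is
\begin{equation}\label{eq:psi}
\Psi(y\mid x,r;q)=K\{F^*(y\mid x,r),\,q\}=\Pr(Y^*\le y,\ V\le q\mid X=x,R=r).
\end{equation}
It describes the positive outcomes that would be seen at $(x,r)$ if the occurrence probability were $q$. The data show it only at $q=p(x,r)$. A valid instrument, which moves $p$ and leaves $F^*$ unchanged, reveals it throughout the range of $p$.

\subsection{Copula based selection model}

Let $B_x(y)=\Pr(Y^*\le y\mid X=x)$ and $b(x)=\Pr(Z=1\mid X=x)\in(0,1)$. For a copula $D$ write $D_r(v)=\partial D(v,r)/\partial r$. The model is
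\begin{equation}\label{eq:model}
F^*(y\mid x,r)=D_r\{B_x(y)\},\qquad p(x,r)=C_r\{b(x)\}.
\end{equation}
The first equation says that the conditional copula of $(Y^*,W)$ given $X=x$ is the same \emph{magnitude copula} $D$ for every $x$. This is the simplifying assumption on one edge of a vine \citep{Stober,Kraus}. The second equation is the corresponding binary regression model, with \emph{occurrence copula} $C$. Since $D$ describes all units, $W$ is ranked in the population, whereas \citet{Lyu} rank it among the positive observations.

We allow the data to be restricted to a \emph{window}
\[
\cW=\{(x,r):b(x)\in J,\ r\in I\},
\]
where $I,J\subset(0,1)$ are nonempty open intervals and $J$ lies in the support of $b(X)$. Put
\[
P_r=C_r(J),\qquad P=\bigcup_{r\in I}P_r,\qquad \Omega=(0,1)\times P .
\]
A structure $(\wt p,\wt B,\wt D,\wt K)$ is \emph{admissible} if $\wt p$ is a measurable function into $[0,1]$, each $\wt B_x$ is a continuous distribution function on $(0,\infty)$, each $\wt D_r$ is an increasing homeomorphism of $[0,1]$, and the copula $\wt K$ is $C^1$ on $\Omega$ with $\partial_1\wt K>0$ there. It generates $\wt F^*=\wt D_r\circ\wt B_x$, and then $\wt F$ and $\wt\Psi$ through \eqref{eq:obs} and \eqref{eq:psi}.

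An admissible structure is \emph{equivalent} to the true one if $\wt F(\cdot\mid x,r)=F(\cdot\mid x,r)$ for almost every $(x,r)\in\cW$. We say that $\Psi$ is \emph{identified} if every equivalent structure has $\wt\Psi=\Psi$ for almost every $(x,r)\in\cW$, all $y$ and all $q\in P$.

\begin{assumption}\label{ass:model}
The true structure satisfies the following conditions.
\begin{enumerate}[(i)]
\item It is admissible, \eqref{eq:model} holds, and each $C_r$ is a homeomorphism of $[0,1]$.
\item The maps $(v,r)\mapsto C_r(v)$ and $(v,r)\mapsto D_r(v)$ are real analytic on $(0,1)^2$, with positive derivative in $v$.
\item $C$ has no \emph{fixed level}, that is, no $v\in(0,1)$ with $C_r(v)=v$ for all $r$. Either $D$ has no fixed level or $D=\Pi$.
\end{enumerate}
\end{assumption}

Conditions (i) and (ii) hold for the usual families and make $P$ an open interval. Condition (iii) says that $W$ matters at every level, while allowing it to be a valid instrument without the analyst knowing so. Conditions (ii) and (iii) are not imposed on competing structures. The copula $K$ need not be analytic, and $B_x$ need not even be continuous in $x$.

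\subsection{Identification}

\begin{definition}
The pair $(C,D)$ has a \emph{common scale} if, for all $v,r\in(0,1)$,
\begin{equation}\label{eq:ls}
s\{D_r(v)\}=m(r)h_D(v)+\mu_D(r),\qquad
\sigma\{C_r(v)\}=m(r)h_C(v)+\mu_C(r),
\end{equation}
where $m>0$ and $s,\sigma,h_D,h_C$ are analytic on $(0,1)$ with positive derivatives. The pair is \emph{exceptional} if \eqref{eq:ls} holds with some $s$ that maps $(0,1)$ onto $\RR$. A single copula with a representation of this form is called \emph{location--scale}, with scale $m$.
\end{definition}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:model} hold.
\begin{enumerate}[(a)]
\item If $(C,D)$ is not exceptional, then $\Psi$ is identified on every window, whatever $B$ and $K$ are.
\item If $(C,D)$ is exceptional, then for every $B$ and every window with $\overline P\subset(0,1)$ there is an admissible $K$ for which $\Psi$ is not identified. One may take $K=\Pi$ if $\lambda=(s^{-1})'$ has a bounded logarithmic derivative.
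\end{enumerate}
\end{theorem}

The next result lists what follows for the latent distribution. Write $\bar p=\sup P$ and $\overline\Psi(y\mid x,r)=\lim_{q\uparrow\bar p}\Psi(y\mid x,r;q)$.

\begin{theorem}\label{thm:latent}
Let Assumption~\ref{ass:model} hold, and suppose that $(C,D)$ is not exceptional.
\begin{enumerate}[(a)]
\item Every equivalent structure satisfies, almost everywhere on $\cW$,
\[
\overline\Psi(y\mid x,r)\le \wt F^*(y\mid x,r)\le\overline\Psi(y\mid x,r)+1-\bar p .
\]
In particular, all latent conditional quantiles are identified if $\bar p=1$. If $K(\cdot,\bar p)$ is $C^1$ with positive derivative, then at each point with $0<F^*<1$ every value between the bounds is attained.
\item There is an equivalent structure with $\wt K=\Pi$ if and only if $K(t,p)/p$ does not depend on $p\in P$.
\item Let $D$ be a Gumbel copula other than $\Pi$. Every equivalent structure in which $\wt D$ is a Gumbel copula has $\wt D=D$, $\wt K=K$ on $\Omega$, and $\wt F^*=F^*$ almost everywhere on $\cW$, for any value of $\bar p$.
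\end{enumerate}
\end{theorem}

Part (c) gives more than a valid instrument does. With an instrument and $\bar p<1$, one needs a further restriction on $K$, such as analyticity, to go beyond the bounds \citep{Arellano}.

When $D$ is not location--scale, the model for occurrence can be dropped altogether.

\begin{proposition}\label{prop:anyp}
Suppose that the true structure is admissible, and that $D$ satisfies Assumption~\ref{ass:model}(ii), has no fixed level and is not location--scale. Let $O$ be a connected open subset of the support of $X$, and let $p:O\times I\to(0,1)$ be any $C^\infty$ function with $\nabla_xp\ne0$. Then $\Psi$ is identified on $\cW=O\times I$, with $P=p(\cW)$.
\end{proposition}

\begin{proof}
The three results are proved in the Appendix.
\end{proof}

A direct calculation shows where the information lies. Define the velocities
\[
a_r(t)=(\partial_rD_r)\{D_r^{-1}(t)\},\qquad c_r(p)=(\partial_rC_r)\{C_r^{-1}(p)\},
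\]
and let primes denote derivatives in $t$ and $p$. Suppose that $K$ is $C^2$, and put $M(w,p)=\partial_2K(t,p)$, where $K(t,p)=w$. Let $U_r(w,p)$ be the derivative in $r$ of $\Pr(0<Y\le y\mid x,r)$, at any point where this probability equals $w$ and $p(x,r)=p$. Both $U_r$ and $c_r$ are observable, and
\[
U_r\{K(t,p),p\}=\partial_1K(t,p)\,a_r(t)+M\{K(t,p),p\}\,c_r(p).
\]
Differentiate in $p$, use $\partial_1\partial_2K=\partial_wM\,\partial_1K$, and eliminate $a_r$. The result is
\begin{equation}\label{eq:reg}
\partial_pU_r=M\,(c_r'-\partial_wU_r)+(\partial_pM)\,c_r+(\partial_wM)\,U_r .
\end{equation}
For fixed $(w,p)$, this is an exact linear regression across $r$ with three observable regressors. Where they are linearly independent it yields $M$ in closed form, and $\Psi$ then solves $\partial_q\Psi=M(\Psi,q)$.

\subsection{The proposed estimator}

Equation~\eqref{eq:reg} involves second derivatives of $F$, which are estimated more slowly than $F$. The following procedure avoids them.
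\begin{enumerate}[(a)]
\item Take any pilot estimator $\wh F_n$ of $F$, and denote its error by
\[
\delta_n=\sup_{y\ge0,\ (x,r)\in\cW}|\wh F_n(y\mid x,r)-F(y\mid x,r)| .
\]
This includes the error made in estimating the ranks $R$.
\item Fix a class $\cK$ of admissible copulas. Among all admissible structures with $\wt K\in\cK$, choose one that minimizes the supremum distance between $\wt F$ and $\wh F_n$ on the window, to within $1/n$.
\item Let $\wh\Psi$ and $\wh F^*$ be the functions generated by the chosen structure.
\end{enumerate}

\subsection{Weak consistency and rate of convergence}

\begin{assumption}\label{ass:class}
The class $\cK$ satisfies the following conditions.
\begin{enumerate}[(i)]
\item On each compact subset of $\Omega$, the gradients of its members are equicontinuous and their derivatives $\partial_1\wt K$ are uniformly bounded away from zero.
\item It contains $K$.
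\end{enumerate}
\end{assumption}

This is a compactness condition on the selection copula alone. Call $(t,p)\in(0,1)^2$ \emph{regular} if $r\mapsto a_r(t)$ and $r\mapsto c_r(p)$ are linearly independent. If $D\ne\Pi$ and the pair is not exceptional, regular points form a dense open set; see the proof of Lemma~\ref{lem:class}.

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{ass:model} and~\ref{ass:class} hold.
\begin{enumerate}[(a)]
\item Suppose that $(C,D)$ is not exceptional and $\delta_n\to0$ in outer probability. Then $\wh\Psi\to\Psi$ in outer probability, uniformly over $y$, $q\in P$ and those $(x,r)\in\cW$ for which $p(x,r)$ lies in a given compact subset of $P$. If $\bar p=1$, then $\wh F^*\to F^*$ in the same sense, so every unique latent quantile is estimated consistently.
\item Suppose that $(C,D)$ has no common scale, and let $T\times P_0\subset\Omega$ be a compact rectangle of regular points. There is a constant $A$, not depending on $n$, the pilot or $B$, such that
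\[
|\wh\Psi(y\mid x,r;q)-\Psi(y\mid x,r;q)|\le A(\delta_n+1/n)
\]
whenever $(x,r)\in\cW$, $F^*(y\mid x,r)\in T$ and $p(x,r),q\in P_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

At $q=p(x,r)$, the function $\Psi$ is the positive part of $F$. Part (b) thus says that the counterfactual values of $\Psi$ can be estimated at any rate available for the observed distribution.

\section{Standard copula families}\label{sec:families}

This section applies the classification to five common families. Independence is excluded throughout, the Clayton parameter is positive, and the Student correlation is nonzero.

\begin{proposition}\label{prop:families}
All five families satisfy the conditions on $C$ and $D$ in Assumption~\ref{ass:model}, and their pairs are classified in Table~\ref{tab}. The pairs marked ``identified'' have no common scale. When a Gumbel copula is paired with a Gaussian, Clayton or Frank copula, every point is regular.
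\end{proposition}

\begin{table}[h]
\centering
\caption{Classification of pairs of occurrence and magnitude copulas.}\label{tab}
\small
\begin{tabular}{lccc}
\toprule
 & Gaussian, Clayton, Frank & Student, $\nu'$ d.f. & Gumbel\\
\midrule
Gaussian, Clayton, Frank & exceptional & identified & identified\\
Student, $\nu$ d.f. & identified & identified if $\nu\ne\nu'$ & identified\\
 & & exceptional if $\nu=\nu'$ & \\
Gumbel & identified & identified & identified\\
\bottomrule
\end{tabular}
\end{table}

\begin{proof}
See the Appendix.
\end{proof}

The first three families are location--scale with $m=1$:
\begin{align*}
\text{Gaussian:}&\quad \Phi^{-1}\{D_r(v)\}=\{\Phi^{-1}(v)-\rho\,\Phi^{-1}(r)\}/\sqrt{1-\rho^2},\\
\text{Clayton:}&\quad -\log\{D_r(v)^{-\theta/(1+\theta)}-1\}=-\log(v^{-\theta}-1)-\theta\log r,\\
\text{Frank:}&\quad \operatorname{logit}D_r(v)=\log\frac{1-e^{-\theta v}}{e^{-\theta v}-e^{-\theta}}-\theta r .
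\end{align*}
Heckman's model with jointly normal covariates has Gaussian $C$ and $D$, so it is exceptional. So are the Gaussian--Clayton, Gaussian--Frank and Clayton--Frank pairs of \citet{Lyu}. For Clayton and Frank magnitude copulas, $\lambda'/\lambda$ is bounded. With these three pairs, on windows with $\overline P\subset(0,1)$, even a model without selection is equivalent to one with a different $\Psi$.

\section{Implications for healthcare data}\label{sec:health}

Consider two covariate values $(x,r)$ and $(x',r')$ in the window, with occurrence probabilities $p>p'$. The change in $\Pr(0<Y\le y\mid\cdot)$ between them is
\[
\{\Psi(y\mid x',r';p')-\Psi(y\mid x,r;p')\}-\{\Psi(y\mid x,r;p)-\Psi(y\mid x,r;p')\}.
\]
The first term is the change in magnitude among units with $V\le p'$, which are positive at both values. The second is the contribution of the units with $p'<V\le p$, which drop out. This formalizes the distinction between a burden that is reduced and care that is forgone.

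The data of \citet{Lyu} have one covariate, and in that case their caution is fully justified. Without $X$, take any $C^1$ copula $\wt K$ with $\partial_1\wt K>0$ and solve
\[
\wt K\{\wt F^*(y\mid r),p(r)\}=K\{F^*(y\mid r),p(r)\}
\]
for $\wt F^*$. The resulting structure reproduces the data, so they say nothing about $K$. By Theorem~\ref{thm:main}, one further continuous covariate that affects occurrence identifies both terms, provided that \eqref{eq:model} holds with a pair that is not exceptional. That covariate may affect the burden in any way.

\section{Concluding remarks}\label{sec:end}

The simplifying assumption is usually adopted to make vines tractable. We have shown that it can also do the work of an exclusion restriction, and have found exactly when it does.

The assumptions have content. Neither $D$ nor $K$ may vary with the covariates used in the argument, although both may depend on further covariates that are held fixed. Both $W$ and $b(X)$ must vary continuously. The constant in Theorem~\ref{thm:rate}(b) comes from a compactness argument and should be expected to be large near exceptional pairs. Discrete covariates, limit distributions, and the computation and finite-sample behavior of the estimator are not treated here.

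\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Preliminaries}

\emph{Normalization.} Let $G_r$, $r\in(0,1)$, be a measurable family of increasing homeomorphisms from an open interval onto $(0,1)$. Then $N=\int_0^1G_r\,dr$ is another such homeomorphism. The maps $\wt D_r=G_r\circ N^{-1}$ average to the identity, so they are the conditional distribution functions of a copula. Hence any continuous conditional distribution function $G_r\{\Theta_x(y)\}$ can be written as $\wt D_r\{\wt B_x(y)\}$, with $\wt B_x=N\circ\Theta_x$.

\emph{Moves.} For $r,r'\in I$, define the move
\[
g_{r,r'}(t,p)=(\alpha t,\gamma p),\qquad \alpha=D_{r'}\circ D_r^{-1},\quad\gamma=C_{r'}\circ C_r^{-1},
\]
where $\alpha t$ stands for $\alpha(t)$. It maps $(0,1)\times P_r$ onto $(0,1)\times P_{r'}$. A \emph{word} is a finite composition of moves. It again has the form $(\alpha,\gamma)$, and its inverse is a word. The derivative of $g_{r,r'}$ in $r'$ at $r'=r$ is the vector field
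\[
\cX_r=a_r(t)\,\partial_t+c_r(p)\,\partial_p .
\]
The curves $r\mapsto D_r(v)$ solve $\dot t=a_r(t)$. Thus $D$ has no fixed level exactly when, for each $t$, the analytic function $r\mapsto a_r(t)$ is not identically zero. The same holds for $C$.

Let $z=(t,p)\in\Omega$ be regular. By analyticity, the nonempty open set $\{r\in I:p\in P_r\}$ contains $r_1,r_2$ such that $\cX_{r_1}(z)$ and $\cX_{r_2}(z)$ are independent. For the words
\begin{equation}\label{eq:chart}
g_\vartheta=(\alpha_\vartheta,\gamma_\vartheta)=g_{r_2,r_2+\vartheta_2}\circ g_{r_1,r_1+\vartheta_1},
\end{equation}
the map $\vartheta\mapsto g_\vartheta(z)$ is then an analytic diffeomorphism from a neighborhood of $0\in\RR^2$ onto a neighborhood of $z$.

\emph{Comparing two copulas.} For an admissible $\wt K$, define $L$, $\phi$ and $\eta$ by
\[
\wt K\{L(t,p),p\}=K(t,p),\qquad L\{\phi(t;p,p'),p'\}=L(t,p),\qquad \eta=\partial_pL/\partial_tL,
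\]
for $t\in(0,1)$ and $p,p'\in P$. The function $L$ is $C^1$, and each $L(\cdot,p)$ is an increasing diffeomorphism of $(0,1)$. The graph of $p'\mapsto\phi(t;p,p')$ is the level curve of $L$ through $(t,p)$, and its slope at that point is $-\eta(t,p)$.

The first lemma says that words map level curves to level curves, up to the distance between the observed distributions.

\begin{lemma}\label{lem:inv}
Let $\wt K$ belong to a class satisfying Assumption~\ref{ass:class}(i), for instance a class with one member. Suppose that $\sup_y|\wt F-F|\le\delta$ almost everywhere on $\cW$. For every word $(\alpha,\gamma)$,
\begin{equation}\label{eq:approx}
\phi(\alpha t;\gamma p,\gamma p')=\alpha\{\phi(t;p,p')\}+O(\delta).
\end{equation}
The bound is uniform over the competing structure and over $B$. It is locally uniform in $(t,p,p')$ and in the indices of the moves forming the word.
\end{lemma}

\begin{proof}
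We may assume that $\delta$ is positive and small. All bounds below are uniform on compact sets.

The inequalities $\wt K(u,p)\le u$ and $p-\wt K(u,p)\le1-u$ keep $L$ away from $0$ and $1$. The lower bound on $\partial_1\wt K$ keeps $K(\phi,p')=\wt K\{L(t,p),p'\}$ away from $0$ and $p'$, so $\phi$ also stays away from $0$ and $1$. Moreover $\partial_tL=\partial_1K/\partial_1\wt K$ is bounded above and away from zero.

Taking $y=0$ gives $|\wt p-p|\le\delta$. Copulas are $1$-Lipschitz in each argument, so
\[
|\wt K(\wt F^*,p)-K(F^*,p)|\le3\delta .
\]
Consequently, for almost every $(x,r)$ and whenever $B_x(y)=v$,
\begin{equation}\label{eq:L}
\wt F^*(y\mid x,r)=\wt D_r\{\wt B_x(y)\}=L[D_r(v),C_r\{b(x)\}]+O(\delta).
\end{equation}
Put $z_i(r)=(D_r(v_i),C_r(b_i))$ for $i=1,2$. We claim that, for a suitable constant $A$,
\begin{equation}\label{eq:order}
L\{z_1(r)\}+A\delta<L\{z_2(r)\}\quad\Longrightarrow\quad L\{z_1(r')\}\le L\{z_2(r')\}+A\delta .
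\end{equation}
Indeed, let $b_i=b(x_i)$ and $v_i=B_{x_i}(y_i)$. By \eqref{eq:L} at $r$, the hypothesis gives $\wt B_{x_1}(y_1)<\wt B_{x_2}(y_2)$. The conclusion follows from \eqref{eq:L} at $r'$. This proves \eqref{eq:order} for almost all $(x_1,x_2,r,r')$ and all $v_1,v_2$. Failure of \eqref{eq:order} is an open condition on $(v_1,v_2,b_1,b_2,r,r')$, and $J$ lies in the support of $b(X)$. Hence \eqref{eq:order} holds everywhere.

Now suppose that $L\{z_1(r)\}=L\{z_2(r)\}$. Increasing $v_2$ by $O(\delta)$ makes the hypothesis of \eqref{eq:order} true. Together with the symmetric argument, this gives $L\{z_1(r')\}=L\{z_2(r')\}+O(\delta)$. Take $z_1(r)=(t,p)$ and $z_2(r)=(\phi(t;p,p'),p')$. The lower bound on $\partial_tL$ then gives \eqref{eq:approx} for a move. Words follow by induction.
\end{proof}

When $\delta=0$, differentiating \eqref{eq:approx} in $p'$ at $p'=p$ gives
\begin{equation}\label{eq:eta}
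\eta(\alpha t,\gamma p)\,\gamma'(p)=\eta(t,p)\,\alpha'(t).
\end{equation}
The second lemma determines when this equation has a nonzero solution.

\begin{lemma}\label{lem:class}
Let $\eta\not\equiv0$ be any continuous function on an open rectangle $\Omega_0\subset\Omega$. Suppose that \eqref{eq:eta} holds for every word, whenever $(t,p)$ and its image lie in $\Omega_0$. Then $(C,D)$ has a common scale. If the pair is not exceptional, there is a representation \eqref{eq:ls} for which $\eta(t,p)=\xi\,\sigma'(p)/s'(t)$, with a constant $\xi\ne0$.
\end{lemma}

\begin{proof}
\emph{Step 1: a criterion for the location--scale form.} Suppose that $D$ has no fixed level and that
\begin{equation}\label{eq:crit}
a_r'(t)-\zeta(t)a_r(t)=e(r)
\end{equation}
on an open rectangle of values $(t,r)$, for some functions $\zeta$ and $e$. Fixing $t$ shows that $e$ extends analytically to $(0,1)$. The identity
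\[
\{a_r'(t)-e(r)\}\,a_{r'}(t)=\{a_{r'}'(t)-e(r')\}\,a_r(t)
\]
holds on an open set, hence on $(0,1)^3$. We can therefore define $\zeta(t)=\{a_r'(t)-e(r)\}/a_r(t)$ for every $t$, using any $r$ with $a_r(t)\ne0$. This function is analytic, and \eqref{eq:crit} now holds everywhere.

Choose $s$ with $s'>0$ and $s''/s'=-\zeta$. Then $(s'a_r)'=e(r)s'$, so $s'a_r=e(r)s+f(r)$ for some function $f$. Hence $r\mapsto s\{D_r(v)\}$ solves a linear differential equation whose coefficients do not depend on $v$. Solving it shows that $D$ is location--scale with $m'/m=e$. The same criterion applies to $C$.

\emph{Step 2: the cases without regular points.} Suppose first that $D=\Pi$, so that $\alpha$ is always the identity. Choose $(t_0,p_0)$ with $\eta(t_0,p_0)\ne0$, and $r\in I$ with $p_0\in P_r$ and $c_r(p_0)\neq0$. As $r'$ varies near $r$, the point $\gamma p_0$ parametrizes a neighborhood of $p_0$. By \eqref{eq:eta}, $\eta(t_0,\cdot)$ is analytic there. Differentiating \eqref{eq:eta} in $r'$ gives
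\[
c_r'+c_r\,\partial_p\log|\eta(t_0,\cdot)|=0
\]
on an open set of $(p,r)$. By Step 1, $C$ is location--scale with $m=1$. Taking $s=h_D=\operatorname{logit}$ and $\mu_D=0$ shows that the pair is exceptional.

Suppose next that $D\ne\Pi$ and that no point of $(0,1)^2$ is regular. All the functions $r\mapsto a_r(t)$ and $r\mapsto c_r(p)$ are then nonzero multiples of one function. Thus $a_r(t)=f(r)a(t)$ and $c_r(p)=f(r)c(p)$, where $a$ and $c$ have no zeros. Step 1 applies to both copulas with $e=0$. Since $\mu_D$ is not constant, the range of $s$ is invariant under a nonzero translation and must be $\RR$. The pair is again exceptional.

\emph{Step 3: the curvature vanishes.} In the remaining case, some determinant
\[
\Delta_0(t,p)=a_r(t)c_{r'}(p)-a_{r'}(t)c_r(p)
\]
is an analytic function that is not identically zero. Every point outside its zero set is regular. By \eqref{eq:eta} and \eqref{eq:chart}, $\eta$ is analytic near each regular point of $\Omega_0$. Choose a small rectangle of regular points on which $\eta\ne0$, and put $\ell=\log|\eta|$. Differentiating \eqref{eq:eta} in $r'$ gives
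\begin{equation}\label{eq:ell}
\cX_r\ell=a_r'-c_r'
\end{equation}
for an open set of $r$, and hence for all $r$.

We show that $\kappa=\partial_t\partial_p\ell$ vanishes. Applying $\partial_t\partial_p$ to \eqref{eq:ell} gives
\[
\cX_r\kappa=-(a_r'+c_r')\kappa .
\]
Suppose that $\kappa\ne0$ on a smaller rectangle, and set
\[
u=\tfrac12(\ell-\log|\kappa|),\qquad w=-\tfrac12(\ell+\log|\kappa|).
\]
Then $\ell=u-w$, $\cX_ru=a_r'$ and $\cX_rw=c_r'$. Differentiating $\cX_ru=a_r'$ in $p$ gives $\cX_r(\partial_pu)=-c_r'\,\partial_pu$, so that $\cX_r(e^w\partial_pu)=0$. Likewise $\cX_r(e^u\partial_tw)=0$. The fields $\cX_r$ span the plane, so $\partial_pu=k_1e^{-w}$ and $\partial_tw=k_2e^{-u}$ for constants $k_1,k_2$. It follows that
\[
\kappa=\partial_t(k_1e^{-w})-\partial_p(k_2e^{-u})=-k_1k_2e^{-u-w}+k_1k_2e^{-u-w}=0,
\]
a contradiction.

Thus $\partial_t\ell=\zeta(t)$ and $\partial_p\ell=-\bar\zeta(p)$ on the rectangle, and \eqref{eq:ell} becomes
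\[
a_r'(t)-\zeta(t)a_r(t)=c_r'(p)-\bar\zeta(p)c_r(p).
\]
Both sides must equal a function $e(r)$. Step 1 gives \eqref{eq:ls} with the same $m$ for both copulas.

\emph{Step 4: the form of $\eta$.} By \eqref{eq:ls}, each word is affine in the coordinates $s$ and $\sigma$, with the same slope in both. Equation~\eqref{eq:eta} therefore says that $\xi=\eta s'/\sigma'$ is invariant under words. By \eqref{eq:chart}, $\xi$ is locally constant where $\Delta_0\ne0$. Outside a discrete set of values of $p$, the zeros of $\Delta_0(\cdot,p)$ are isolated, so the continuous function $\xi(\cdot,p)$ is constant. By continuity, $\xi$ does not depend on $t$. By symmetry it does not depend on $p$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

\emph{Part (a).} We first show that if an admissible $\wt K$ satisfies \eqref{eq:approx} with $\delta=0$, then $\eta\equiv0$. Otherwise Lemma~\ref{lem:class} gives $\eta=\xi\sigma'/s'$ on $\Omega$, with $\xi\ne0$. The function $L$ is then constant along each curve on which $s(t)+\xi\sigma(p)$ is constant. As the pair is not exceptional, the range of $s$ has a finite endpoint $s_0$. Fix $p_*\in P$. For $p$ close to $p_*$ on the appropriate side, the curve
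\[
s(t)=s_0-\xi\{\sigma(p)-\sigma(p_*)\}
\]
lies in $\Omega$, and $t$ tends to $0$ or $1$ along it as $p\to p_*$. Let $l\in(0,1)$ be the value of $L$ on this curve. Passing to the limit in $\wt K(l,p)=K(t,p)$ gives $\wt K(l,p_*)\in\{0,p_*\}$. This contradicts $\partial_1\wt K>0$.

Hence $L=L(t)$ does not depend on $p$, and $\phi(t;p,p')=t$. By Lemma~\ref{lem:inv}, this applies to every equivalent structure. Such a structure therefore satisfies
\begin{equation}\label{eq:gauge}
\wt F^*=L(F^*)\ \text{ a.e.\ on }\cW,\qquad \wt K\{L(t),q\}=K(t,q)\ \text{ for }q\in P,
\end{equation}
with $L(0)=0$ and $L(1)=1$. It follows that $\wt\Psi=\Psi$.

\medskip
\emph{Part (b).} Write $\overline P=[p_1,p_2]$, and note that $\lambda=(s^{-1})'$ is a positive density on $\RR$. We need a positive $C^1$ function $S$ on $\RR\times[p_1,p_2]$ such that, for some constant $A$,
\begin{equation}\label{eq:S}
\int S(u,p)\,du=p,\qquad S(u,p)\le\lambda(u),\qquad |\partial_uS|\le A\,\partial_pS .
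\end{equation}
If $\lambda'/\lambda$ is bounded, take $S(u,p)=p\lambda(u)$. In general, let $\langle u\rangle=(1+u^2)^{1/2}$ and define, for $w\ge0$,
\[
\lambda_0(w)=\min\{\lambda(u):\langle u\rangle\le1+w\},\qquad G(w)=\int_w^\infty e^{-z}\lambda_0(z)\,dz .
\]
Then $G'<0$ and $0<G(\langle u\rangle-p)\le\lambda(u)$. Choose a $C^1$ function $\chi$ of compact support with $0\le\chi\le\lambda$ and $\int\chi>p_2$. Put
\[
S(u,p)=\beta(p)\chi(u)+\epsilon_0\,G(\langle u\rangle-p),
\]
where $\beta$ is determined by the first condition in \eqref{eq:S}. For small $\epsilon_0>0$ we have $\beta>0$, $\beta'>0$ and $\beta+\epsilon_0\le1$, which gives the second condition. Also $\partial_pS\ge\epsilon_0|G'|$ and $|\partial_uS|\le|\chi'|+\epsilon_0|G'|$. The third condition follows because $\chi$ has compact support.

Extend $S$ to $p\in[0,1]$ by linear interpolation, with $S(\cdot,0)=0$ and $S(\cdot,1)=\lambda$. The extension is nondecreasing in $p$, so
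\[
K(t,p)=\int_{-\infty}^{s(t)}S(u,p)\,du
\]
is an admissible copula. It equals $\Pi$ when $S=p\lambda$.

For $p\in[p_1,p_2]$, let $\wt S(u,p)=S\{u-\epsilon\sigma(p),p\}$. By \eqref{eq:S}, this is nondecreasing in $p$ for small $\epsilon>0$. Let $\Lambda$ be the distribution function with density $\wt S(\cdot,p_2)/p_2$. Extend $\wt S$ in the same way, with $\wt S(\cdot,1)=\Lambda'$. Then
\[
\wt K(t,p)=\int_{-\infty}^{\Lambda^{-1}(t)}\wt S(u,p)\,du
\]
is also admissible. Set $\wt p=p$ and
\begin{align*}
\wt F^*(y\mid x,r)&=\Lambda\bigl[s\{F^*(y\mid x,r)\}+\epsilon\,\sigma\{p(x,r)\}\bigr]\\
&=\Lambda\Bigl(m(r)\bigl[h_D\{B_x(y)\}+\epsilon h_C\{b(x)\}\bigr]+\mu_D(r)+\epsilon\mu_C(r)\Bigr).
\end{align*}
The second line uses the common scale. By the normalization in the preliminaries, it shows that $\wt F^*$ has the form $\wt D_r\circ\wt B_x$. On the window, with $p=p(x,r)$,
\[
\wt\Psi(y\mid x,r;q)=\int_{-\infty}^{s(F^*)+\epsilon\{\sigma(p)-\sigma(q)\}}S(u,q)\,du .
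\]
This equals $\Psi$ at $q=p$, so the two structures are equivalent. It differs from $\Psi$ at every other $q\in P$ when $0<F^*<1$. \qed

\subsection*{Proof of Proposition~\ref{prop:anyp}}

Suppose that an equivalent structure has $\eta(t_0,p_0)\ne0$, where $p_0=p(x_0,r_0)$. Choose a short segment $x(b)$ through $x_0$ in the direction of $\nabla_xp$. For $r$ near $r_0$, define moves using $C_r(b)=p\{x(b),r\}$. The proof of Lemma~\ref{lem:inv} applies, since failure of \eqref{eq:order} is an open condition on the points $x_1,x_2\in O$ and the other variables. Thus \eqref{eq:eta} holds for these moves. Consider a small neighborhood of $(t_0,p_0,r_0)$ on which $\eta\ne0$. There are three cases.
\begin{itemize}
\item Two of the fields $\cX_r$ are independent at some point. Then $\eta$ is $C^\infty$ near that point by \eqref{eq:chart}. The computation in Step 3 of Lemma~\ref{lem:class} needs only this smoothness, and gives \eqref{eq:crit} on an open set.
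\item The function $c_r(p)$ vanishes on the neighborhood. Then $\gamma$ is the identity. The first argument of Step 2, with $C$ and $D$ exchanged, gives \eqref{eq:crit}.
\item The fields are parallel, and $c_{r_1}(p_1)\ne0$ at some point. Then $a_r(t)=a_{r_1}(t)c_r(p_1)/c_{r_1}(p_1)$ locally, and $a_{r_1}(t)\ne0$ because $D$ has no fixed level. This gives \eqref{eq:crit} with $\zeta=a_{r_1}'/a_{r_1}$ and $e=0$.
\end{itemize}
In each case $D$ is location--scale by Step 1, contrary to hypothesis. Hence $\eta\equiv0$, and \eqref{eq:gauge} follows. \qed

\subsection*{Proof of Proposition~\ref{prop:families}}

Analyticity and the homeomorphism property follow from the explicit formulas. Those in Section~\ref{sec:families} show that Gaussian, Clayton and Frank copulas form exceptional pairs, and that $a_r(t)$ never vanishes for them.

\emph{Student copulas.} Any location--scale representation gives \eqref{eq:crit} with $\zeta=-s''/s'$ and $e=m'/m$. Two representations of one copula therefore satisfy
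\begin{equation}\label{eq:two}
\{\zeta_1(t)-\zeta_2(t)\}\,a_r(t)=e_2(r)-e_1(r).
\end{equation}
For Gaussian, Clayton and Frank copulas, take $e_1=0$. Then every possible $e$ is either identically zero or nowhere zero.

Let $T_\nu$ be the Student distribution function, $z=T_\nu^{-1}(r)$ and $s=T_{\nu+1}^{-1}$. The Student copula satisfies
\[
s\{D_r(v)\}=m(r)\{T_\nu^{-1}(v)-\rho z\},\qquad m(r)^2=\frac{\nu+1}{(1-\rho^2)(\nu+z^2)} .
\]
Thus $s'a_r=e(r)s-\rho\,m(r)z'(r)$, where $e=m'/m$ vanishes only at $r=1/2$. The functions $e$ and $mz'$ are linearly independent. Hence there is no fixed level, and the functions $r\mapsto a_r(t)$ are not all proportional. By \eqref{eq:two}, $e$ is the same in every representation. It cannot be shared with a Gaussian, Clayton or Frank copula.

Since $m(r)$ has exact order $(1-r)^{1/\nu}$ as $r\to1$, Student copulas with different degrees of freedom have no common scale. With equal degrees of freedom their scales are proportional, and the pair is exceptional.

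\emph{Gumbel copulas.} Let $\theta>1$, $u=-\log r$ and $z=(-\log v)^\theta/u^\theta$. In the coordinate $\omega=-\log t$, the point $t=D_r(v)$ is given by
\begin{equation}\label{eq:gum}
\omega=u\{(1+z)^{1/\theta}-1\}+(1-1/\theta)\log(1+z).
\end{equation}
For $\tau>0$ and $r'=r^\tau$, the map $D_{r'}\circ D_r^{-1}$ replaces $(u,z)$ by $(\tau u,\tau^{-\theta}z)$. Hold $\omega$ fixed and let $\omega'$ be its image. By \eqref{eq:gum}, the limiting maps are
\begin{equation}\label{eq:limits}
\omega'=\tau^{1-\theta}\omega\quad(u\to\infty),\qquad
z_\theta(\omega')=\tau^{-\theta}z_\theta(\omega)\quad(u\to0),
\end{equation}
where $z_\theta(\omega)=e^{\theta\omega/(\theta-1)}-1$. For $\tau\ne1$ they have no fixed point, so $D$ has no fixed level.

If $D$ were location--scale, all these limits would be affine in $s$. The increasing affine bijections of an open interval that have no fixed point, together with the identity, form a group that acts freely. Both families in \eqref{eq:limits} are transitive, so both would equal this group. But for $\tau\ne1$, the difference $\omega'-\omega$ is unbounded in the first family and bounded in the second. Hence $D$ is not location--scale.

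Finally, differentiating \eqref{eq:gum} in $u$ with $v$ fixed shows that $(1-r)a_r(t)$ has a nonzero limit as $r\to1$. For Gaussian, Clayton and Frank copulas the corresponding limit is zero, while the velocity never vanishes. The two velocities are therefore linearly independent at every point. \qed

\subsection*{Proof of Theorem~\ref{thm:latent}}

\emph{Part (a).} Every copula satisfies $\wt K(t,\bar p)\le t\le\wt K(t,\bar p)+1-\bar p$. The bounds follow from Theorem~\ref{thm:main}(a).

For sharpness, let $G$ be any $C^1$ distribution function on $[0,1]$ with $G(0)=0$. Define
\[
L(t)=K(t,\bar p)+(1-\bar p)G(t),\qquad
\wt K\{L(t),q\}=K\{t,\min(q,\bar p)\}+(q-\bar p)_+\,G(t).
\]
Then $\wt K$ is an admissible copula. With $\wt p=p$ and $\wt F^*=L(F^*)$, normalization gives an equivalent structure. In it, $\wt F^*=\overline\Psi+(1-\bar p)G(F^*)$. At a given point, $G(F^*)$ can take any value in $[0,1]$.

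\emph{Part (b).} If $\wt K=\Pi$ in an equivalent structure, \eqref{eq:gauge} gives $K(t,p)=pL(t)$ on $\Omega$. Conversely, if $K$ has this form, then $\wt K=\Pi$ and $\wt F^*=L(F^*)$ define an equivalent structure.

\emph{Part (c).} By \eqref{eq:gauge} and continuity,
\[
\wt D_{r'}\circ\wt D_r^{-1}\circ L=L\circ D_{r'}\circ D_r^{-1},\qquad r,r'\in I .
\]
In particular the parameter $\tilde\theta$ of $\wt D$ exceeds one. For each $t$, choose $r\in I$ with $a_r(t)\ne0$ and vary $r'$. This shows that $L$ is analytic near $t$. The identity therefore extends to all $r,r'\in(0,1)$, and then to the limits in \eqref{eq:limits}.

Let $l(\omega)=-\log L(e^{-\omega})$. The first limit gives
\[
l(\omega)=l(1)\,\omega^{(\tilde\theta-1)/(\theta-1)} .
\]
The second shows that $z_{\tilde\theta}\{l(\omega)\}^{1/\tilde\theta}/z_\theta(\omega)^{1/\theta}$ is constant. Hence $l(\omega)/(\tilde\theta-1)-\omega/(\theta-1)$ stays bounded as $\omega\to\infty$. Together these force $\tilde\theta=\theta$ and $l(1)=1$. Thus $L$ is the identity, and \eqref{eq:gauge} gives the claim. \qed

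\subsection*{Proof of Theorem~\ref{thm:rate}}

The true structure is a candidate in the minimization, so the chosen one satisfies $\sup|\wt F-F|\le2\delta_n+1/n$. It suffices to study arbitrary structures with $\wt K\in\cK$ and $\sup|\wt F-F|\le\delta$ on the window. For these, \eqref{eq:L} holds at every point. With $t=F^*(y\mid x,r)$ and $p=p(x,r)$, it gives
\begin{equation}\label{eq:err}
\wt\Psi(y\mid x,r;q)=\wt K\{L(t,p),q\}+O(\delta)=K\{\phi(t;p,q),q\}+O(\delta),
\end{equation}
locally uniformly in $(t,p,q)$. The error in $\Psi$ is thus controlled by $\Delta(t;p,q)=\phi(t;p,q)-t$.

\medskip
\emph{Part (a).} Take a sequence of such structures, indexed by $j$, with $\delta^{(j)}\to0$. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which $\wt K_j$ converges to an admissible copula, uniformly and in $C^1$ on compact subsets of $\Omega$. The functions $\phi_j$ then converge locally in $C^1$. The limit satisfies \eqref{eq:approx} with $\delta=0$, so it equals $t$ by the proof of Theorem~\ref{thm:main}(a). Hence
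\begin{equation}\label{eq:small}
\Delta_j\to0\quad\text{and}\quad\partial_t\Delta_j\to0\qquad\text{locally uniformly.}
\end{equation}
By \eqref{eq:err}, $\wt\Psi_j\to\Psi$ uniformly for $(t,p,q)$ in compact sets. Monotonicity in $y$ extends this to all $y$, and the Lipschitz property extends it to all $q\in P$. When $\bar p=1$, use $0\le\wt F^*-\wt\Psi(\cdot\,;q)\le1-q$ and let $q\to1$.

\medskip
\emph{Part (b).} We may assume that $T\times P_0$ has nonempty interior. Enclose it in an open rectangle $\Omega_0\subset\Omega$ of regular points, and put
\[
\epsilon=\sup\{|\Delta(t;p,p')|:t\in T,\ p,p'\in P_0\}.
\]
By \eqref{eq:err}, we must show that $\epsilon\le A\delta$. Suppose instead that $\epsilon_j>j\delta^{(j)}$ along a sequence of structures. Then $\delta^{(j)}\to0$, so \eqref{eq:small} holds. We construct from this sequence a nonzero solution of \eqref{eq:eta}.

Let $k_j=\Delta_j/\epsilon_j$. Apply the mean value theorem to \eqref{eq:approx}, and to the identity $\phi(t;p,p'')=\phi\{\phi(t;p,p');p',p''\}$. By \eqref{eq:small}, locally uniformly,
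\begin{align}
k_j(\alpha t;\gamma p,\gamma p')&=\{\alpha'(t)+o(1)\}\,k_j(t;p,p')+o(1),\label{eq:k1}\\
k_j(t;p,p'')&=\{1+o(1)\}\,k_j(t;p,p')+k_j(t;p',p'').\label{eq:k2}
\end{align}

\emph{Local boundedness.} By \eqref{eq:chart}, each orbit of the words meets $\Omega_0$ in an open set. Since $\Omega_0$ is connected, it lies in one orbit. Every point of $\Omega_0$ thus has a rectangular neighborhood that some word maps into $T\times P_0$, where $|k_j|\le1$. By \eqref{eq:k1}, $k_j(t;p,p')$ is bounded when $(t,p)$ and $(t,p')$ both lie in that neighborhood. Finitely many applications of \eqref{eq:k2} give boundedness when they lie in any compact subset of $\Omega_0$.

Fix $p_0\in P_0$ and put $f_j(t,p)=k_j(t;p_0,p)$. By \eqref{eq:k2},
\[
k_j(t;p,p')=f_j(t,p')-f_j(t,p)+o(1).
\]
For points of $\Omega_0$, \eqref{eq:k1} now reads
\begin{equation}\label{eq:f}
f_j(t,p')-f_j(t,p)=\frac{f_j(\alpha t,\gamma p')-f_j(\alpha t,\gamma p)}{\alpha'(t)}+o(1).
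\end{equation}

\emph{Compactness.} Fix a point of $\Omega_0$ and its words \eqref{eq:chart}. For all $z=(t,p)$ in a small closed rectangle $N$ around the point, $\vartheta\mapsto g_\vartheta(z)$ is a diffeomorphism on a fixed disc, with values in a fixed compact subset of $\Omega_0$. Let $\varpi$ be a smooth probability density with compact support in the disc, and define
\[
(\mathcal Af)(z)=\int\frac{f\{g_\vartheta(z)\}}{\alpha_\vartheta'(t)}\,\varpi(\vartheta)\,d\vartheta .
\]
After the change of variable $z'=g_\vartheta(z)$, this is an integral operator with a smooth kernel of compact support. Hence the functions $\mathcal Af_j$ are bounded in $C^2(N)$, and a subsequence converges in $C^1(N)$. Averaging \eqref{eq:f} over $\vartheta$ gives
\[
f_j(t,p')-f_j(t,p)=(\mathcal Af_j)(t,p')-(\mathcal Af_j)(t,p)+o(1)
\]
uniformly for $(t,p),(t,p')\in N$. Cover $\Omega_0$ by the interiors of countably many such rectangles and take a diagonal subsequence. Since $f_j(t,p_0)=0$, summing increments shows that $f_j$ converges locally uniformly to a $C^1$ function $f$ on $\Omega_0$.

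\emph{Conclusion.} By the definition of $\epsilon_j$,
\[
\sup\{|f(t,p')-f(t,p)|:t\in T,\ p,p'\in P_0\}=1 .
\]
Thus $\eta=\partial_pf$ is continuous and not identically zero. Passing to the limit in \eqref{eq:f} and differentiating in $p'$ shows that $\eta$ satisfies \eqref{eq:eta} on $\Omega_0$. By Lemma~\ref{lem:class}, $(C,D)$ has a common scale, which is a contradiction. The structures entered the argument only through \eqref{eq:approx} and \eqref{eq:err}, so $A$ does not depend on $B$. \qed

\end{document}
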